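\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Ass}{\operatorname{Ass}}
\newcommand{\lin}{\operatorname{lin}}

\title{Which Neuron Models Have No Suboptimal Local Minima?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Zhang, Jiang, and Zhou proved that a Flexible Transmitter (FT) network with a holomorphic non-polynomial activation has no suboptimal local minimum on linearly independent samples. We ask whether some other design of the neuron could take the place of holomorphy. We allow a neuron to be any smooth function of $m$ affine inputs, and call it \emph{benign} if, on every training set, the squared loss of every sufficiently wide one-hidden-layer network has no suboptimal local minimum. We prove that: i) harmonic neurons are benign, and width $n+1$ suffices for $n$ arbitrary samples; ii) an FT neuron ($m=2$) is benign if and only if it is the real part of an entire function, up to a linear change of coordinates; iii) whatever $m$ is, no smooth neuron is at once universal, benign, and of finite VC dimension at each width. In particular, every smooth non-polynomial neuron built from arithmetic, $\exp$, $\log$, and $\operatorname{erf}$ has a training set with suboptimal local minima at all widths $H\geqslant2$. Smoothness cannot be dropped, since the activation $1/z$ has all three properties.
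\end{abstract}

\section{Introduction}

Width alone does not remove the suboptimal local minima of networks with ordinary smooth activations~\cite{ding22}. One may therefore try to change the neuron. The Flexible Transmitter (FT) model of Zhang and Zhou~\cite{zhang} replaces the scalar activation by a function of two variables, implemented with complex numbers. Wu et al.~\cite[Theorem 7]{wu} showed that the feedforward FT network (F-FTNet) has no suboptimal local minimum when its activation is holomorphic and not polynomial and the samples are linearly independent.

Holomorphic functions form a very small part of all functions of two variables, and there is no reason to stop at two. Gated units, softmax pooling, and even a fixed deep network can serve as a neuron. This leads to the question of this paper:
\begin{quote}
\emph{Is holomorphy merely one way to build a neuron whose wide networks have no suboptimal local minima, or is it forced?}
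\end{quote}
For smooth FT neurons it is forced. It also has a cost in capacity, and no number of additional variables avoids that cost. Our contributions are the following.
\begin{enumerate}
\item Harmonic neurons in any number of variables have no suboptimal local minimum once the width exceeds the sample size (Theorem~\ref{thm:harmonic}). The samples need not be independent or generic.
\item For smooth FT neurons the converse holds (Theorem~\ref{thm:ft}). Unless the neuron is the real part of an entire function in suitable linear coordinates, one training set produces suboptimal local minima at all widths $H\geqslant2$.
\item A single non-polynomial harmonic neuron has infinite VC dimension (Theorem~\ref{thm:vc}). This applies to every activation admitted by~\cite[Theorem 7]{wu}.
\item Our main result concerns smooth neurons in arbitrarily many variables. If such a neuron is universal and has finite VC dimension at each width, then one training set produces suboptimal local minima at all widths $H\geqslant2$ (Theorem~\ref{thm:main}). None of the hypotheses can be removed (Theorem~\ref{thm:sharp}).
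\end{enumerate}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:minima} characterizes the benign FT neurons, Section~\ref{sec:capacity} studies their capacity, and Section~\ref{sec:general} treats general neuron models. Section~\ref{sec:conclusion} concludes.

\section{Related Works}
\label{sec:related}

\noindent\textbf{Complex Weights.} Andoni et al.~\cite{andoni} used the harmonicity that comes with complex weights to show that random perturbations escape local minima, and Liu~\cite{liu} excluded suboptimal local minima for shallow complex networks with the quadratic activation. The closest result is that of Wu et al.~\cite{wu}, which covers all non-polynomial entire activations and a class of analytic losses, on linearly independent samples. These works give sufficient conditions. We know of no earlier converse.

\noindent\textbf{Suboptimal Local Minima.} Yun et al.~\cite{yun} constructed suboptimal local minima for many activations, and Christof and Kowalczyk~\cite{christof} treated activations with an affine segment. Ding et al.~\cite{ding22} obtained such minima at arbitrary width for smooth scalar activations and generic inputs. Our constructions borrow two ideas from this literature: splitting one neuron into copies, due to Fukumizu and Amari~\cite{fukumizu}, and choosing the residual before the labels, as in~\cite{ding22}. A recent study~\cite{ding26} classifies the points obtained by splitting when the Hessian attached to the split neuron is definite or indefinite, and partially otherwise. All these results concern activations of one variable. For neurons of several variables, such as gated units~\cite{dauphin,shazeer}, that Hessian may never be definite. At the minima of Theorem~\ref{thm:main} it vanishes.

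\noindent\textbf{Capacity.} Networks definable in an o-minimal structure have finite VC dimension~\cite{macsontag,kratsios}, and explicit bounds are known for complex networks with modReLU~\cite{altunoren}. The sine activation and specially designed sigmoids~\cite{sontag} are the classical examples of infinite VC dimension. Wiman--Valiron theory~\cite{macintyre,hayman} shows that a transcendental entire function resembles an exponential near points of maximum modulus. Lemma~\ref{lem:blowup} is a harmonic version of this principle, and we claim no novelty for the rescaling itself. What is new, to our knowledge, is that a benign loss surface forces infinite capacity on every smooth universal neuron.

\section{Preliminary}
\label{sec:prelim}

Smooth means $C^\infty$, $\N$ contains $0$, and $|\cdot|$ is the Euclidean norm. A \emph{neuron with $m$ transmitters} is a function $h:\R^m\to\R$. For an input $x\in\R^I$ and weights $\theta=(W,b)\in\R^{m\times I}\times\R^m$, write $h_\theta(x)=h(Wx+b)$. A network of width $H$ is
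\[
f(x)=\sum_{k=1}^H\alpha_k h_{\theta_k}(x),\qquad \alpha_k\in\R .
\]
Ordinary networks have $m=1$. The F-FTNet of~\cite{wu} with activation $\sigma:\C\to\C$ is the case
\[
m=2,\qquad h(u,v)=\re\sigma(u+v\mathrm{i}),
\]
where the two rows of $\theta_k$ are the real and imaginary parts of the complex weights. The formulation in~\cite{wu} also pads the input with zeros and requires $H\geqslant I+1$. The weights on the padding do not affect the loss, so we omit them.

A \emph{training set} consists of distinct inputs $x_1,\dots,x_n\in\R^I$, in any dimension $I$, and labels $y\in\R^n$. The output vector and the loss are
\[
F=(f(x_1),\dots,f(x_n)),\qquad L=|F-y|^2 .
\]
All $\alpha_k$ and $\theta_k$ are trained. Local minima need not be strict, and a local minimum is \emph{suboptimal} if it is not global.

\begin{definition}
A neuron $h$ is
\begin{enumerate}
\item \emph{universal} if its networks are dense in $C(K)$ for every $I$ and every compact $K\subset\R^I$;
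\item \emph{benign} if, for every training set, $L$ has no suboptimal local minimum at any sufficiently large width;
\item \emph{trapping} if, for some training set, $L$ has a suboptimal local minimum at every width $H\geqslant2$;
\item \emph{of finite capacity} if, for each $I$ and $H$, the sets $\{x:f(x)>0\}$ form a class of finite VC dimension.
\end{enumerate}
\end{definition}

A trapping neuron is not benign. A smooth neuron is universal exactly when it is not a polynomial (Lemma~\ref{lem:universal} in the Appendix).

\begin{definition}
A smooth neuron $h$ is \emph{of harmonic type} if $\tr(A\nabla^2h)\equiv0$ for some constant positive definite matrix $A$. Equivalently, $z\mapsto h(A^{1/2}z)$ is harmonic.
\end{definition}

For $v\in\R^m$, let $\partial_v$ be the directional derivative and let $\Delta_vh(q)=h(q+v)-h(q)$. For a tuple $v=(v_1,\dots,v_l)$ and $\nu\in\N^l$, put $\partial_v^\nu=\prod_i\partial_{v_i}^{\nu_i}$ and $\Delta_v^\nu=\prod_i\Delta_{v_i}^{\nu_i}$. The order of $\nu$ is $\|\nu\|_1=\sum_i\nu_i$. The fundamental theorem of calculus gives
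\begin{equation}
\label{eq:average}
\Delta_v^\nu h(q)=\mathbb{E}\Big[(\partial_v^\nu h)\Big(q+\sum\nolimits_i s_iv_i\Big)\Big],
\end{equation}
where the $s_i$ are independent and $s_i$ is a sum of $\nu_i$ independent uniform variables on $[0,1]$.

\section{Local Minima}
\label{sec:minima}

Subsection~\ref{subsec:suff} proves that harmonicity is sufficient for every $m$. Subsection~\ref{subsec:nec} proves that it is necessary for FT neurons.

\subsection{Sufficiency of Harmonicity}
\label{subsec:suff}

\begin{theorem}
\label{thm:harmonic}
Let $h$ be of harmonic type. On any training set of $n$ samples and at any width $H>n$, every local minimum of $L$ is global. If $h$ is not a polynomial, every such minimum has zero loss.
\end{theorem}

In the setting of~\cite[Theorem 7]{wu} one has $n\leqslant I<H$, so Theorem~\ref{thm:harmonic} contains that result for the squared loss. Counting negative eigenvalues of the Hessian is not enough for the proof, since the relevant derivatives may vanish to arbitrarily high order. We instead prove a maximum principle on the set of weights with a given output. The penalization is of the kind used for viscosity solutions~\cite{cil}.

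\begin{lemma}
\label{lem:features}
Let $\Theta\subset\R^P$, $P\geqslant2$, be open and connected, and let $\phi:\Theta\to\R^n$ have harmonic coordinates. If $H>n$, then for every $y\in\R^n$, every local minimum of $|\sum_{k=1}^H\alpha_k\phi(\theta_k)-y|^2$ on $\R^H\times\Theta^H$ is global.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:features}.} Let $(\alpha,\theta^0)$ be a local minimum, where now $\theta=(\theta_1,\dots,\theta_H)$. Put
\[
F(\theta)=\sum\nolimits_k\alpha_k\phi(\theta_k),\qquad F^0=F(\theta^0),\qquad r=F^0-y,\qquad G=r^\top\phi .
\]
If $G\equiv0$, then $r$ is orthogonal to every attainable output $F'$. Hence $|F'-y|^2=|F'-F^0|^2+|r|^2$, and the minimum is global. Suppose that $G\not\equiv0$. Since $G$ is analytic and $\Theta$ is connected, its zero set $\mathcal N$ has measure zero. We derive a contradiction in three steps.

\noindent\textbf{Step 1.} We locate the nearby weights with the same output. Let $B_k\subset\Theta$ be the closed ball of radius $\rho$ around $\theta_k^0$, and let $B=\prod_kB_k$. Take $\rho$ so small that $(\alpha,\theta^0)$ minimizes the loss over $\{\alpha':|\alpha'-\alpha|\leqslant\rho\}\times B$. Let $Z=\{\theta\in B:F(\theta)=F^0\}$. For $\theta\in Z$, the vector $\alpha$ is a local minimizer of the loss with $\theta$ fixed, and the residual is still $r$. Differentiation in $\alpha_k$ gives $G(\theta_k)=0$. Thus
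\begin{equation}
\label{eq:fiber}
Z\subset\prod\nolimits_k(\mathcal N\cap B_k).
\end{equation}

\noindent\textbf{Step 2.} We construct a barrier. The set $\mathcal N\cap B_k$ is compact and null. Hence there is a smooth $q_k:\R^P\to[0,2P+1]$ that equals $2P+1$ near this set and whose support lies within distance $2\rho$ of $\theta_k^0$ and has arbitrarily small measure. Let $u_k$ be the convolution of $q_k$ with the fundamental solution of the Laplacian, so that $\tr\nabla^2u_k=q_k$. The fundamental solution is locally integrable, so we may arrange that $|u_k|\leqslant\rho^2/(4H)$ on $B_k$. For $t>0$, define
\[
\Psi_t(\theta)=\sum_{k=1}^H\big(u_k(\theta_k)-|\theta_k-\theta_k^0|^2\big)-t|F(\theta)-F^0|^2 .
\]
Then $\Psi_t(\theta^0)\geqslant-\rho^2/4$, while $\Psi_t\leqslant-3\rho^2/4$ on the boundary of $B$. A maximizer $\theta^t$ of $\Psi_t$ on $B$ is therefore interior, and $t|F(\theta^t)-F^0|^2\leqslant\rho^2/2$. By compactness, the distance from $\theta^t$ to $Z$ tends to zero as $t\to\infty$. By Eq.~\eqref{eq:fiber}, we can fix $t$ such that $q_k(\theta_k^t)=2P+1$ for every $k$.

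\noindent\textbf{Step 3.} We examine the Hessian at $\theta^t$. It equals $Q-2tJ^\top J$, where $J$ is the Jacobian of $F$ and $Q$ is block diagonal with blocks
\[
Q_k=\nabla^2u_k(\theta_k^t)-2\,\mathrm{Id}-2t\alpha_k\sum_{i=1}^n\big(F_i(\theta^t)-F_i^0\big)\nabla^2\phi_i(\theta_k^t).
\]
Harmonicity gives $\tr Q_k=1$, so each block has a positive eigenvalue. Thus $Q$ is positive definite on a subspace of dimension $H$. Since $\operatorname{rank}J\leqslant n<H$, this subspace contains a nonzero vector of $\ker J$. The Hessian is positive on that vector, which is impossible at an interior maximum. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:harmonic}.} The matrix $A^{1/2}$ can be absorbed into the weights, so we may assume that $h$ is harmonic. The Laplacian of $\phi_i(\theta)=h_\theta(x_i)$ is $(1+|x_i|^2)\tr\nabla^2h(Wx_i+b)=0$, and Lemma~\ref{lem:features} applies. If $h$ is not a polynomial, it is universal, so the vectors $\phi(\theta)$ span $\R^n$. Some $n$ of them form a basis, and the global minimum is zero. \hfill$\square$

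\subsection{Necessity of Holomorphy for F-FTNet}
\label{subsec:nec}

\begin{theorem}
\label{thm:ft}
For a smooth neuron $h:\R^2\to\R$, the following are equivalent.
\begin{enumerate}
\item The neuron $h$ is benign.
\item The neuron $h$ is not trapping.
\item There are an entire function $\sigma$ and a number $\lambda\in\C\setminus\R$ such that $h(u,v)=\re\sigma(u+\lambda v)$.
\end{enumerate}
\end{theorem}

The number $\lambda$ only reparameterizes the weights. Theorem~\ref{thm:ft} therefore says that the holomorphic F-FTNets are the only benign smooth networks with two transmitters. There is also no intermediate behavior: either width $n+1$ always suffices, or a single training set defeats every width $H\geqslant2$.

We construct local minima from \emph{tests}. A test on the inputs $x_1,\dots,x_n$ is a function of the weights of one neuron of the form
\[
T(\theta)=\sum_{i=1}^nr_ih_\theta(x_i),\qquad r\in\R^n .
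\]
For instance, $\Delta_w^kh(b)$ is a test on the inputs $0,1,\dots,k$, with $\theta=(w,b)$. A test remains a test when further inputs are added with zero coefficients. The \emph{$H$-fold split} of $\theta^0$ is the network with $\alpha_k=1/H$ and $\theta_k=\theta^0$ for all $k$. Its output $F^0$ does not depend on $H$.

\begin{lemma}
\label{lem:trap}
Let $h$ be continuous, and let $T\not\equiv0$ be a test with $T(\theta^0)=0$. Suppose that for each $H$ there is a constant $C$ such that
\begin{equation}
\label{eq:trap}
\sum_{k=1}^H\alpha_kT(\theta_k)\geqslant-C|F-F^0|^3
\end{equation}
near the $H$-fold split of $\theta^0$. Then $h$ is trapping. In particular, $h$ is trapping if some test $T\not\equiv0$ vanishes at $\theta^0$ and does not change sign near $\theta^0$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:trap}.} Let $r$ be the coefficient vector of $T$, so that $r^\top F^0=0$. Fix any $s>0$ and take $y=F^0-sr$. Then
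\[
L-s^2|r|^2=2s\sum\nolimits_k\alpha_kT(\theta_k)+|F-F^0|^2 .
\]
This vanishes at the split and is nonnegative nearby, so the split is a local minimum. Choose $\theta$ with $T(\theta)\neq0$. For the network $h_{\theta^0}+a h_\theta$, the right-hand side is $2saT(\theta)+O(a^2)$, which is negative for a suitable small $a$. Hence the minimum is suboptimal when $H\geqslant2$. The last assertion follows by applying the first to $T$ or $-T$, with $C=0$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:ft}.} A harmonic function on the plane is the real part of an entire function, and an invertible real-linear map $\R^2\to\C$ has the form $a(u+\lambda v)$ with $a\neq0$ and $\lambda\notin\R$. Thus statement 3 says that $h$ is of harmonic type. It implies statement 1 by Theorem~\ref{thm:harmonic}, and statement 1 implies statement 2. It remains to show that $h$ is trapping if it is not of harmonic type.

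\noindent\textbf{Case 1.} No nonzero positive semidefinite $A$ satisfies $\tr(A\nabla^2h)\equiv0$. By Lemma~\ref{lem:separation}, some combination $\sum_lc_l\nabla^2h(p_l)$ is positive definite. Use inputs $(p,t)\in\R^2\times\R$ and write $h_\theta(p,t)=h(Bp+b+tw)$. By Eq.~\eqref{eq:average}, the test
\[
T(\theta)=\sum\nolimits_lc_l\Delta_w^2h(Bp_l+b)=w^\top\,\mathbb{E}\Big[\sum\nolimits_lc_l\nabla^2h(Bp_l+b+sw)\Big]w
\]
is nonnegative near $(B,b,w)=(\mathrm{Id},0,0)$ and vanishes there exactly when $w=0$. Lemma~\ref{lem:trap} applies.

\noindent\textbf{Case 2.} Such an $A$ exists. It has rank one, so after a linear change of coordinates $h_{uu}\equiv0$, that is, $h(u,v)=u\varphi(v)+\psi(v)$.

If $\varphi''(v_0)\neq0$ for some $v_0$, then as $w\to(1,0)$ and $b\to(0,v_0)$, Eq.~\eqref{eq:average} gives
\[
\Delta_w^3h(b)=w_2^2\big(3\varphi''(v_0)+o(1)\big),
\]
and Lemma~\ref{lem:trap} applies.

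If $\varphi$ is affine and $\psi'''(v_0)\neq0$ for some $v_0$, choose $\tau>0$ such that $\psi'''$ has no zero on $[v_0,v_0+\tau]$. The test
\[
\Delta_{w'}\Delta_w^2h(b)=w'_2w_2^2\,\mathbb{E}\big[\psi'''(b_2+s'w_2'+sw_2)\big]
\]
uses the inputs $\{0,1\}\times\{0,1,2\}$. It satisfies the last condition of Lemma~\ref{lem:trap} at $w'=(0,\tau)$, $w=0$, $b=(0,v_0)$.

Otherwise $h$ is a polynomial of degree at most two. A zero or indefinite constant Hessian would make $h$ of harmonic type. Hence $h_{uv}=0$ and $h_{vv}=c\neq0$, and Lemma~\ref{lem:trap} applies to $\Delta_w^2h(b)=cw_2^2$. \hfill$\square$

\section{Capacity}
\label{sec:capacity}

Theorem~\ref{thm:ft} leaves the choice of the entire function free. We next show that every universal choice has infinite VC dimension.

\begin{theorem}
\label{thm:vc}
Let $h$ be of harmonic type and not a polynomial. Then the networks with one neuron and one real input have infinite VC dimension. If $m=2$, then moreover every F-FTNet with activation $\mathrm{e}^z$ is a locally uniform limit of networks of the same width with neuron $h$.
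\end{theorem}

No periodicity or growth condition is assumed. For example, $\operatorname{erf}$ and GELU are entire functions, so they have finite capacity with real weights and lose it with complex weights. Section~\ref{sec:general} needs a version for families of functions, which we prove directly.

\begin{lemma}
\label{lem:blowup}
Let $\mathcal G$ be a family of harmonic functions on $\R^d$ that does not consist of polynomials of uniformly bounded degree.
\begin{enumerate}
\item There are $g_N\in\mathcal G$, affine maps $\Lambda_N$, and real numbers $c_N$ such that $c_N\,g_N\circ\Lambda_N$ converges locally uniformly to $\mathrm{e}^{\zeta_1}\omega(\zeta)$. Here $\omega$ is independent of $\zeta_1$ and satisfies $\tr\nabla^2\omega=-\omega$ and $|\omega|\leqslant\omega(0)=1$.
\item For every $n$, there are $x_1,\dots,x_n\in\R$ on which the functions $x\mapsto c\,g(b+xw)$, with $g\in\mathcal G$, $c\in\R$, and $b,w\in\R^d$, realize all $2^n$ patterns of strict signs.
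\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:blowup}.}
\textbf{Step 1.} We choose a point at which to rescale. Fix $N\geqslant1$ and a function $g=g_N\in\mathcal G$ that is not a polynomial of degree at most $2N$. By Liouville's theorem, $|g(z)|(1+|z|^2)^{-N}$ is unbounded. On the ball $|z|<R$, put
\[
\psi(z)=\log(1+|z|^2)-\log(1-|z|^2/R^2).
\]
The function $|g|\mathrm{e}^{-N\psi}$ tends to zero at the boundary. For large $R$, its maximum exceeds $\max_{|z|\leqslant1}|g|$, and is therefore attained at a point $z_*$ with $1<\rho:=|z_*|<R$. Let $\delta=\min\{\rho,R-\rho\}$. Then
\[
|\nabla\psi(z_*)|=\frac{2\rho}{1+\rho^2}+\frac{2\rho}{R^2-\rho^2}\geqslant\frac{2}{3\delta},
\]
by the first term if $\delta=\rho$ and by the second otherwise. For $|z-z_*|\leqslant\delta/2$, the operator norm of the Hessian satisfies
\[
\|\nabla^2\psi(z)\|\leqslant\frac{2}{|z|^2}+\frac{3}{(R-|z|)^2}\leqslant\frac{20}{\delta^2}.
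\]

\noindent\textbf{Step 2.} We pass to the limit. Let $O$ be an orthogonal matrix whose first column is $z_*/\rho$, the direction of $\nabla\psi(z_*)$. Define
\[
\Lambda_N(\zeta)=z_*+\frac{O\zeta}{N|\nabla\psi(z_*)|},\qquad c_N=\frac1{g(z_*)}.
\]
For $|\zeta|\leqslant N/3$, one has $|\Lambda_N(\zeta)-z_*|\leqslant\delta/2$. The maximality of $z_*$ and Taylor's formula give
\[
|c_N\,g(\Lambda_N(\zeta))|\leqslant\exp\big(N\psi(\Lambda_N(\zeta))-N\psi(z_*)\big)\leqslant\exp\big(\zeta_1+23|\zeta|^2/N\big).
\]
The functions $c_N\,g_N\circ\Lambda_N$ are harmonic and equal $1$ at the origin. A subsequence therefore converges locally uniformly to a harmonic function $\mathrm{e}^{\zeta_1}\omega$ with $|\omega|\leqslant\omega(0)=1$.

Harmonicity means that $\tr\nabla^2\omega+2\partial_1\omega+\omega=0$. Hence the Fourier transform $\widehat\omega$ is supported in the compact set $\{\xi:\xi_1=0,\ |\xi|=1\}$. A compactly supported distribution has finite order, so $\xi_1^k\widehat\omega=0$ for some $k$~\cite[Theorem 2.3.3]{hormander}. Thus $\omega$ is a polynomial in $\zeta_1$. Being bounded, it is independent of $\zeta_1$. This proves the first assertion.

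\noindent\textbf{Step 3.} We show that $\omega$ oscillates everywhere. Choose $\rho_0$ such that balls of radius $\rho_0$ have first Dirichlet eigenvalue $\mu<1$. Let $B$ be such a ball, with positive eigenfunction $e$ and outer normal $\mathbf n$. If $\omega\geqslant0$ on $B$, Green's identity gives
\[
(1-\mu)\int_B\omega e=\int_{\partial B}\omega\,\partial_{\mathbf n}e\leqslant0 .
\]
Then $\omega$ vanishes on $B$, contrary to its analyticity and $\omega(0)=1$. The same holds for $-\omega$. Hence $\omega$ takes both signs in every ball of radius $\rho_0$.

\noindent\textbf{Step 4.} We choose the points inductively, starting from $n=0$. Suppose that each pattern of strict signs of $(\omega(x_1w),\dots,\omega(x_nw))$ is realized for all $w$ in some open ball. Take $x_{n+1}$ so large that multiplication by $x_{n+1}$ gives each of these $2^n$ balls a radius exceeding $\rho_0$. By Step 3 and continuity, both extensions of each pattern are again realized on open balls. For fixed $n$, choose one $w$ for each pattern. The finitely many strict inequalities persist when $\mathrm{e}^{\zeta_1}\omega$ is replaced by $c_N\,g_N\circ\Lambda_N$ with $N$ large. This proves the second assertion. \hfill$\square$

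\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:vc}.} Apply Lemma~\ref{lem:blowup} to the single function $z\mapsto h(A^{1/2}z)$. The second assertion gives infinite VC dimension. For $m=2$, the conditions on $\omega$ force $\omega=\cos\zeta_2$, so the limit is $\re\mathrm{e}^{\zeta_1+\zeta_2\mathrm{i}}$. Replace each exponential neuron by its approximant, and absorb $A^{1/2}\Lambda_N$ and $c_N$ into the weights. \hfill$\square$

\section{General Neuron Models}
\label{sec:general}

By Theorems~\ref{thm:ft} and~\ref{thm:vc}, a smooth FT neuron cannot be universal, benign, and of finite capacity. Subsection~\ref{subsec:main} shows that more transmitters do not help, and Subsection~\ref{subsec:sharp} examines the hypotheses.

\subsection{Impossibility for Any Number of Transmitters}
\label{subsec:main}

\begin{theorem}
\label{thm:main}
Let $m\geqslant1$. Every smooth neuron $h:\R^m\to\R$ that is universal and of finite capacity is trapping.
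\end{theorem}

Every family of sets definable in an o-minimal expansion of the real field has finite VC dimension~\cite[Chapter 5]{vdd}. The Pfaffian closure of the real field is o-minimal and defines $\exp$, $\log$, and $\operatorname{erf}$~\cite{speissegger}. We therefore obtain the following.

\begin{corollary}
\label{cor:definable}
Every smooth non-polynomial neuron definable in an o-minimal expansion of the real field is trapping. This includes every smooth non-polynomial function on $\R^m$ given by a finite real formula in arithmetic operations, $\exp$, $\log$, and $\operatorname{erf}$.
\end{corollary}

Corollary~\ref{cor:definable} covers GLU, SwiGLU, softmax pooling, and any fixed nonconstant deep $\tanh$ network used as a neuron. The minima can be very poor. Their loss tends to that of the zero predictor, in ratio, as the scale $s$ in Lemma~\ref{lem:trap} grows, whereas the global minimum is zero for $H\geqslant n$.

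The difficulty in the proof is that different parts of $h$ may be polynomial along different, possibly nested, subspaces. Case 2 of Theorem~\ref{thm:ft} is the simplest instance. We organize these subspaces by commutative algebra and build one test for each. The tests need not have a sign, but together they control how far the neurons can move without changing the output. A final test of very high order then satisfies Eq.~\eqref{eq:trap}.

Let $\mathcal R=\R[\partial_1,\dots,\partial_m]$ be the ring of differential operators with constant coefficients, and let $M=\mathcal Rh$ be the module of all derivatives of $h$. Finite capacity enters only through the next lemma.

\begin{lemma}
\label{lem:tame}
Let $h$ be smooth and of finite capacity. Suppose that $g\in M$ and $\tr(A\nabla^2g)\equiv0$ for a positive semidefinite $A$. Then there is $k$ such that $\partial_v^kg\equiv0$ for all $v$ in the range of $A$.
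\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:tame}.} We may assume that $A\neq0$. Write $A=CC^\top$, where $C\in\R^{m\times d}$ has the same range as $A$. The slices $z\mapsto g(q+Cz)$, for $q\in\R^m$, are harmonic. If they are polynomials of uniformly bounded degree, we are done. Otherwise, by Lemma~\ref{lem:blowup}, the functions $x\mapsto c\,g(b+xw)$ realize all patterns of strict signs on arbitrarily large sets. Replacing derivatives by difference quotients expresses $g$ as a pointwise limit of linear combinations of $K$ translates of $h$, for a fixed $K$. Networks of width $K$ thus realize the same patterns, which contradicts finite capacity. \hfill$\square$

\medskip
We now index directions and exponents by a finite family $\cU$ of subspaces of $\R^m$. For $U\in\cU$, let $e_U\in\N^{\cU}$ be the unit vector at $U$, and let $o_U\in\N^{\cU}$ be the indicator of $\{V\in\cU:V\not\subseteq U\}$. A tuple $a=(a_V)_{V\in\cU}$ is \emph{aligned} if $a_V\in V$ for every $V$.

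\begin{lemma}
\label{lem:algebra}
Let $h\not\equiv0$ be smooth and let $\beta\in\N$. There are a finite nonempty family $\cU$ of subspaces, exponents $\gamma^U\in\N^{\cU}$ for $U\in\cU$, and an aligned tuple $w$ such that, for every $U\in\cU$:
\begin{enumerate}
\item $\partial_a^{\gamma^U+e_U}h\equiv0$ for every aligned tuple $a$;
\item the function $g_U=\partial_w^{\gamma^U+\beta o_U}h$ satisfies $\partial_v^kg_U\not\equiv0$ for all $v\notin U$ and $k\in\N$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:algebra} isolates a derivative $g_U$ that is constant along $U$ and is not a polynomial of bounded degree in any other direction. For the gated unit $h(u,v)=u\tanh v$, one can take $\cU$ to consist of the $u$-axis, with $\gamma^U=1$ and $g_U=\tanh v$.

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:algebra}.} We use the following facts about finitely generated modules over a Noetherian ring~\cite[Chapter 3]{eisenbud}. The set $\Ass N$ of associated primes of a nonzero module $N$ is finite and nonempty, and it can only shrink on passing to a submodule. The intersection of these primes is the radical of the annihilator of $N$. The localization $N_{\mathfrak p}$ is nonzero for each $\mathfrak p\in\Ass N$.

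For a subspace $V$, let $(V)\subset\mathcal R$ be the ideal generated by $\{\partial_v:v\in V\}$. For a prime $\mathfrak p$, let $\lin\mathfrak p$ be the subspace $\{v:\partial_v\in\mathfrak p\}$. For a nonzero submodule $N\subseteq M$, let $\mu(N)$ be the set of inclusion-minimal members of $\{\lin\mathfrak p:\mathfrak p\in\Ass N\}$. For an exponent $\gamma$ indexed by subspaces, put
\[
N(\gamma)=\prod\nolimits_V(V)^{\gamma_V}\,M,
\]
where empty products and zeroth powers equal $\mathcal R$.

\noindent\textbf{Step 1.} We construct $\cU$. Start with $\cU_0=\varnothing$, and let $\cU_{j+1}$ be the union of $\mu(N(\gamma))$ over all $\gamma\in\N^{\cU_j}$ with $N(\gamma)\neq0$. By induction these families increase. They lie in the finite set $\{\lin\mathfrak p:\mathfrak p\in\Ass M\}$, so they stabilize at a family $\cU\supseteq\mu(M)\neq\varnothing$ with
\begin{equation}
\label{eq:closed}
\cU=\bigcup\big\{\mu(N(\gamma)):\gamma\in\N^{\cU},\ N(\gamma)\neq0\big\}.
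\end{equation}

\noindent\textbf{Step 2.} We construct $\gamma^U$. Fix $U\in\cU$, and choose $\gamma^0$ such that $U\in\mu(N_0)$, where $N_0=N(\gamma^0)$. Let $\mathfrak b$ be the product of the ideals $(V)$ over $V\in\cU$ with $V\not\subseteq U$. A prime $\mathfrak p$ with $\lin\mathfrak p=U$ contains none of the factors, so it does not contain $\mathfrak b$. For every submodule $N$, this gives
\begin{equation}
\label{eq:unit}
(\mathfrak bN)_{\mathfrak p}=N_{\mathfrak p}\qquad\text{whenever }\lin\mathfrak p=U .
\end{equation}
By Lemma~\ref{lem:saturation}, there is $c$ such that no associated prime of $N_1=\mathfrak b^cN_0$ contains $\mathfrak b$. Applying Eq.~\eqref{eq:unit} to an associated prime of $N_0$ with linear part $U$ shows that $N_1\neq0$.

We claim that $\mu(N(\gamma))=\{U\}$ whenever $0\neq N(\gamma)\subseteq N_1$. Let $V=\lin\mathfrak q$ belong to $\mu(N(\gamma))$, where $\mathfrak q\in\Ass N(\gamma)\subseteq\Ass N_1\subseteq\Ass N_0$. By Eq.~\eqref{eq:closed}, $V\in\cU$. If $V\not\subseteq U$, then $\mathfrak b\subseteq(V)\subseteq\mathfrak q$, contrary to the choice of $c$. Hence $V\subseteq U$, and $V=U$ because $U\in\mu(N_0)$. This proves the claim.

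In particular, every associated prime of $N_1$ contains $(U)$, so a power of $(U)$ annihilates $N_1$. Let $d\geqslant0$ be maximal with $(U)^dN_1\neq0$, and set
\[
\gamma^U=\gamma^0+c\,o_U+d\,e_U .
\]
Then $N(\gamma^U+e_U)=0$, which is the first assertion. By the claim, $N(\gamma^U)$ has an associated prime $\mathfrak p_U$ with $\lin\mathfrak p_U=U$. By Eq.~\eqref{eq:unit}, $N(\gamma^U+\beta o_U)_{\mathfrak p_U}\neq0$.

\noindent\textbf{Step 3.} We choose $w$. By polarization, the functions $\partial_w^\gamma h$ with $w$ aligned generate $N(\gamma)$. The image of $\partial_w^{\gamma^U+\beta o_U}h$ in $M_{\mathfrak p_U}$ is therefore not zero for all aligned $w$ at once. This image is a polynomial function of $w$ with values in a finite-dimensional real vector space. Since $\cU$ is finite, some aligned $w$ makes it nonzero for every $U$. If $v\notin U$, then $\partial_v\notin\mathfrak p_U$ acts invertibly on $M_{\mathfrak p_U}$, so $\partial_v^kg_U\neq0$ for all $k$. \hfill$\square$

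\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.} Apply Lemma~\ref{lem:algebra} with $\beta=3\cdot2^m$, and put $\nu^U=\gamma^U+\beta o_U$.

\noindent\textbf{Step 1.} We choose the neuron to be split. By Lemma~\ref{lem:tame} and the second assertion of Lemma~\ref{lem:algebra}, no nonzero positive semidefinite $A$ with range in $U^\perp$ satisfies $\tr(A\nabla^2g_U)\equiv0$. Lemma~\ref{lem:separation} then gives finitely many points $p_{U,l}$ and numbers $c_{U,l}$ such that $\sum_lc_{U,l}\nabla^2g_U(p_{U,l})$ is positive definite on $U^\perp$. Replacing $w$ by $\tau w$ with $\tau>0$ multiplies each $g_U$ by a positive constant. Taking $\tau$ small, we may therefore assume that
\begin{equation}
\label{eq:definite}
\sum\nolimits_lc_{U,l}\nabla^2g_U\Big(p_{U,l}+\sum\nolimits_Vs_Vw_V\Big)\ \text{ is positive definite on }U^\perp
\end{equation}
for every $U$ and all $s_V\in[0,\nu^U_V+2]$.

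Use inputs $(p,t)\in\R^m\times\R^{\cU}$, and write the weights of a neuron as $\theta=(B,b,v)$, where
\[
h_\theta(p,t)=h\Big(Bp+b+\sum\nolimits_Vt_Vv_V\Big).
\]
Let $\theta^0=(\mathrm{Id},0,w)$. Decompose $v_V=a_V+\xi_V$ with $a_V\in V$ and $\xi_V\in V^\perp$. The tuple $a$ is aligned, and $\xi=0$ at $\theta^0$.

\noindent\textbf{Step 2.} We define the tests. Fix one $U_*\in\cU$, let $\nu^*=\gamma^{U_*}+e_{U_*}+\beta(1,\dots,1)$, and put
\[
T_U(\theta)=\sum\nolimits_lc_{U,l}\,\Delta_v^{\nu^U+2e_U}h(Bp_{U,l}+b)\quad(U\in\cU),\qquad T_*(\theta)=\Delta_v^{\nu^*}h(b).
\]
Each is a fixed linear combination of values $h_\theta(p,t)$, with $p\in\{p_{U,l}\}\cup\{0\}$ and $t$ in a box of integer points. The training inputs are all the points that occur. They do not depend on the width.

The test $T_*$ is not identically zero. Otherwise, taking all $v_V$ equal would give $\Delta_u^kh\equiv0$ for every $u\in\R^m$, where $k=\|\nu^*\|_1$. Then $\partial_u^kh\equiv0$ for every $u$, so $h$ would be a polynomial and not universal.

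\noindent\textbf{Step 3.} We estimate the tests on one neuron. We claim that all of them vanish at $\theta^0$, and that near $\theta^0$, with constants $c,C>0$,
\begin{align}
T_U(\theta)&\geqslant c|\xi_U|^2-C\sum\nolimits_{V\subsetneq U}|\xi_V|-C|\xi|^\beta,\label{eq:TU}\\
|T_*(\theta)|&\leqslant C|\xi|^\beta.\label{eq:Tstar}
\end{align}
Apply Eq.~\eqref{eq:average} and expand
\[
\partial_v^\nu=\sum_{j\leqslant\nu}\binom{\nu}{j}\partial_\xi^j\partial_a^{\nu-j}.
\]
Only finitely many derivatives of $h$ occur, and they are evaluated on a bounded set. The term with index $j$ is therefore $O(\prod_V|\xi_V|^{j_V})$.

For $T_*$, a term with $\|j\|_1\leqslant\beta$ has $\nu^*-j\geqslant\gamma^{U_*}+e_{U_*}$ and vanishes by Lemma~\ref{lem:algebra}. This proves Eq.~\eqref{eq:Tstar}. For $T_U$, where $\nu=\nu^U+2e_U$, assign each term to the first applicable case below.
\begin{enumerate}
\item If $j_V\geqslant1$ for some $V\subsetneq U$, the term is $O(|\xi_V|)$.
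\item If $j_V>\beta$ for some $V\not\subseteq U$, the term is $O(|\xi|^\beta)$.
\item If $j_U\leqslant1$, then $\nu-j\geqslant\gamma^U+e_U$, and the term vanishes by Lemma~\ref{lem:algebra}.
\item If $\|j\|_1\geqslant3$, the term is $O(|\xi_U|^2|\xi|)$.
\item Otherwise $j=2e_U$, and the term is a positive constant times
\[
\xi_U^\top\,\mathbb{E}\Big[\sum\nolimits_lc_{U,l}\,\nabla^2\big(\partial_a^{\nu^U}h\big)\Big(Bp_{U,l}+b+\sum\nolimits_Vs_Vv_V\Big)\Big]\xi_U .
\]
\end{enumerate}
By Eq.~\eqref{eq:definite} and continuity, the last term is at least a positive constant times $|\xi_U|^2$ near $\theta^0$. It absorbs the terms of the fourth case, which proves Eq.~\eqref{eq:TU}. At $\theta^0$, only $j=0$ could contribute, and this index falls in the third case. Hence $T_U(\theta^0)=0$.

\noindent\textbf{Step 4.} We sum over the neurons. Fix $H$ and consider a network near the $H$-fold split of $\theta^0$, so that $1/(2H)\leqslant\alpha_k\leqslant2/H$. Constants may now depend on $H$. Put
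\[
D=|F-F^0|,\qquad\varepsilon_U=\max_k|\xi_U(\theta_k)|,\qquad\varepsilon=\max_U\varepsilon_U,\qquad E=D+\varepsilon^\beta,
\]
and shrink the neighborhood so that $E\leqslant1$. The sum $\sum_k\alpha_kT_U(\theta_k)$ is a linear function of $F$ that vanishes at $F^0$, so it is at most $CD$. Eq.~\eqref{eq:TU} gives
\[
\varepsilon_U^2\leqslant C\Big(E+\sum\nolimits_{V\subsetneq U}\varepsilon_V\Big).
\]
Induction on $\dim U$ yields $\varepsilon_U\leqslant CE^{2^{-1-\dim U}}$. Since $\varepsilon_U=0$ when $U=\R^m$, it follows that
\[
\varepsilon^{2^m}\leqslant C(D+\varepsilon^\beta).
\]
As $\beta>2^m$, the last term can be absorbed when $\varepsilon$ is small, and $\varepsilon^{2^m}\leqslant CD$. Eq.~\eqref{eq:Tstar} now gives
\[
\Big|\sum\nolimits_k\alpha_kT_*(\theta_k)\Big|\leqslant C\varepsilon^{3\cdot2^m}\leqslant CD^3 .
\]
Thus $T_*$ satisfies Eq.~\eqref{eq:trap} for every $H$, and $h$ is trapping by Lemma~\ref{lem:trap}. \hfill$\square$

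\subsection{Sharpness}
\label{subsec:sharp}

\begin{theorem}
\label{thm:sharp}
Any two of the properties of being universal, benign, and of finite capacity are attained by a smooth neuron. All three are attained by the F-FTNet with activation $1/z$, when the weights are restricted to those for which no input is mapped to the pole.
\end{theorem}

Theorem~\ref{thm:sharp} shows that the obstruction is global. One singular point of the activation is enough to remove it.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:sharp}.} The neurons $\tanh u$ and $\re(u+v\mathrm{i})^2$ are definable in an o-minimal structure and so have finite capacity. The neurons $\tanh u$ and $\re\mathrm{e}^{u+v\mathrm{i}}$ are universal by Lemma~\ref{lem:universal}. The neurons $\re(u+v\mathrm{i})^2$ and $\re\mathrm{e}^{u+v\mathrm{i}}$ are benign by Theorem~\ref{thm:harmonic}.

The activation $1/z$ gives $h(u,v)=u/(u^2+v^2)$. This function is semialgebraic and so has finite capacity. Holding the second transmitter at $v=1$ avoids the pole and gives the smooth non-polynomial neuron $u/(1+u^2)$, so $h$ is universal. On a training set, the admissible weights of one neuron form the complement of $n$ complex hyperplanes in $\C^{I+1}$. This set is open and connected, and the functions $\theta\mapsto h_\theta(x_i)$ are harmonic on it. Lemma~\ref{lem:features} applies for every $H>n$. \hfill$\square$

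\begin{table}[ht]
\centering
\renewcommand\arraystretch{1.25}
\caption{Properties of neuron models}
\label{tab:summary}
\begin{tabular}{lccc}
\hline
Neuron & Universal & Benign & Finite capacity\\
\hline
Smooth, o-minimal, not polynomial & yes & no & yes\\
Harmonic polynomial & no & yes & yes\\
Harmonic, not polynomial & yes & yes & no\\
FT neuron with activation $1/z$ (one pole) & yes & yes & yes\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:summary} collects the results. By Theorem~\ref{thm:main}, no smooth neuron can match its last row.

\section{Conclusion and Prospect}
\label{sec:conclusion}

We asked which neuron models allow width to remove all suboptimal local minima on every training set. Among smooth FT neurons, these are exactly the holomorphic ones, up to linear coordinates. Among smooth neurons with any number of transmitters, every universal and benign one has infinite VC dimension at some fixed width. A rational activation with one pole avoids this conclusion.

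These statements concern all training sets and unrestricted weights. Our counterexamples use specially arranged inputs and labels, so they do not rule out guarantees for almost all data, nor generalization bounds under norm constraints. It remains open to characterize the neurons that are benign on almost every training set, to give an exact characterization of benign neurons for $m\geqslant3$, and to decide whether Theorem~\ref{thm:main} holds for all continuous neurons.

\appendix
\section{Useful Lemmas}

The following three facts are standard. The first uses the differentiation argument of Leshno et al.~\cite{leshno}.

\begin{lemma}
\label{lem:universal}
A smooth neuron is universal if and only if it is not a polynomial.
\end{lemma}

\noindent\textbf{Proof.} A polynomial neuron produces only polynomials of bounded degree, which are not dense in $C[0,1]$. If $h$ is not a polynomial, then for each $k\geqslant0$ there are $v,p\in\R^m$ with $\partial_v^kh(p)\neq0$. For $a\in\R^I$, the function $x\mapsto t^{-k}\Delta_{t(a^\top x)v}^kh(p)$ is a network. As $t\to0$, it converges locally uniformly to $(a^\top x)^k\partial_v^kh(p)$. Powers of linear forms span all polynomials, and the Stone--Weierstrass theorem applies. \hfill$\square$

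\begin{lemma}
\label{lem:separation}
Let $g$ be smooth on $\R^m$ and let $V$ be a subspace. Suppose that no nonzero positive semidefinite $A$ with range in $V$ satisfies $\tr(A\nabla^2g)\equiv0$. Then some finite combination $\sum_lc_l\nabla^2g(p_l)$ is positive definite on $V$.
\end{lemma}

\noindent\textbf{Proof.} The case $V=\{0\}$ is vacuous. If the conclusion fails, the span of the restricted Hessians misses the open convex cone of positive definite forms on $V$. A nonzero linear functional then vanishes on the span and is nonnegative on the cone. It has the form $Q\mapsto\tr(AQ)$, with $A$ positive semidefinite and with range in $V$, contrary to the hypothesis. \hfill$\square$

\begin{lemma}
\label{lem:saturation}
Let $N$ be a finitely generated module over a Noetherian ring, and let $\mathfrak b$ be an ideal. For large $c$, no associated prime of $\mathfrak b^cN$ contains $\mathfrak b$.
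\end{lemma}

\noindent\textbf{Proof.} Take a primary decomposition $0=\bigcap_jQ_j$ in $N$, with $\Ass(N/Q_j)=\{\mathfrak p_j\}$. For large $c$, one has $\mathfrak b^cN\subseteq Q_j$ whenever $\mathfrak b\subseteq\mathfrak p_j$. Hence $\mathfrak b^cN$ embeds in the direct sum of the remaining modules $N/Q_j$, whose associated primes do not contain $\mathfrak b$. \hfill$\square$

\end{document}
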